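\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{alphatheorem}{Theorem}
\renewcommand{\thealphatheorem}{\Alph{alphatheorem}}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{In a polarized society with many elections, one party's chance of a sweep puts a floor under its rival's}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Dubey and Sahi showed that in a polarized society, holding elections together makes a sweep more likely for every party. We ask how unequally this gain can be shared. We work in their model, with independent turnout and monotone electoral rules, and let the number $n$ of elections grow.

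Suppose that two parties contest $n$ toss-up elections, and that one of them sweeps with probability at least a fixed $\alpha\in(0,1/2)$. We show that the least possible sweep probability of the other, over all electorates, rules and schedules, is
\[
(2-2\alpha)^{-n}\exp\Big(-\frac{I(\alpha)}{1-\alpha}\sqrt{(1-2\alpha)n}+o(\sqrt n)\Big),
\]
where $I$ is the Gaussian isoperimetric function. We extend this to several parties and to unequal win probabilities bounded away from zero. For equal win probabilities we also find the first-order answer when $\alpha\to0$, provided $\alpha$ exceeds the Harris lower bound by an exponential factor.

The main tool is an asymptotically sharp form of the Harris inequality, in which the probabilities of the individual events are computed conditionally on an arbitrary event. It applies when all these probabilities, and that of the conditioning event, are bounded away from zero.

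\textbf{MSC Classification:} 60C05, 60E15, 91B12. \quad\textbf{JEL Classification:} D72

\textbf{Keywords:} Simultaneous elections, single-party sweeps, Harris inequality, association.

\section{Introduction}

A proposal to change the electoral calendar is usually judged by whom it helps. Dubey and Sahi \cite{DS} recently studied the calendar in a polarized society, where party loyalties are fixed and only turnout is uncertain. In their model the polling schedule has no effect on the odds in any one election. Nevertheless, merging poll dates raises the probability of a \emph{sweep}, in which one party wins every election, and it does so for all parties at once.

That every party gains does not tell us that the calendar is even-handed. With two parties and two elections it is: the difference between the two sweep probabilities is determined by the odds in the individual elections, so both parties gain the same amount. With more elections there is no such identity.

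Consider $n$ elections, each a toss-up between two parties. If they are held on separate dates, each party sweeps with probability $2^{-n}$. Suppose that a new schedule raises the first party's chance to one in four. The theorem of \cite{DS} says only that the second party's chance is still at least $2^{-n}$. Must it be comparable to the first party's? Could it stay where it was?

The answer to both questions is no. The least possible value is about $(2/3)^n e^{-0.3\sqrt n}$. This is exponentially smaller than the first party's chance, and exponentially larger than what separate polls would give. \smallskip

\emph{With many elections, a schedule can give one party a substantial chance of a sweep while its rival's chance remains tiny. But it must then multiply the rival's chance by an exponentially large factor, and we determine the first two terms of the least possible exponent.}

\subsection{Main results}

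We recall the model of \cite{DS}. Let $L=\{1,\ldots,n\}$ be the set of elections. Each of finitely many voters $h$ supports one party and has a turnout probability $p_h$. A (possibly staggered) \emph{schedule} gives each voter a partition of $L$ into poll dates. The voter attends each date with probability $p_h$, independently of other dates and other voters, and then votes for her party in all the elections of that date. The rules may differ between elections. They may involve coin tosses, independent across elections. They satisfy two conditions.

(i) No election has more than one winner.

(ii) An additional vote for a party never lowers that party's chance of winning, and never raises the chance of another party.

The \emph{least possible} value of a probability means its infimum over all electorates, rules and schedules that meet the stated requirements. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put
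\[
I(\theta)=\varphi(\Phi^{-1}(\theta)),\qquad I(0)=I(1)=0.
\]
Note that $I(\theta)=I(1-\theta)$. All asymptotics are as $n\to\infty$.

Country A has two parties, and each of them wins each election with probability $1/2$. The first party sweeps with probability at least $\alpha$.

\begin{alphatheorem}\label{ThA}
Fix $\alpha\in(0,1/2)$. The least possible sweep probability of the second party is
\[
(2-2\alpha)^{-n}\exp\Big(-\frac{I(\alpha)}{1-\alpha}\sqrt{(1-2\alpha)n}+o(\sqrt n)\Big).
\]
\end{alphatheorem}

Country B may have several parties. We single out one of them, which wins election $l$ with probability $w_l$. With probability at least $\alpha$, one of its rivals sweeps; this forces $w_l\le1-\alpha$. Let $\beta_{\min}$ be the least possible sweep probability of our party.

\begin{alphatheorem}\label{ThB}
Fix $\alpha\in(0,1)$ and $\eta>0$, and suppose that $\eta\le w_l\le1-\alpha$ for all $l$. Then, uniformly in the $w_l$,
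\[
\log\beta_{\min}=\sum_l\log\frac{w_l}{1-\alpha}
-\frac{I(\alpha)}{1-\alpha}\Big(\sum_l\frac{1-\alpha-w_l}{w_l}\Big)^{1/2}+o(\sqrt n).
\]
\end{alphatheorem}

Country C is like country B, except that all the $w_l$ equal a fixed $w\in(0,1)$ and $\alpha=\alpha_n$ tends to zero. Let
\[
d(\rho\|w)=\rho\log\frac{\rho}{w}+(1-\rho)\log\frac{1-\rho}{1-w}.
\]

\begin{alphatheorem}\label{ThC}
Suppose that $\alpha\to0$ and $-\frac1n\log\alpha\to\gamma$, where $0\le\gamma<-\log(1-w)$. Let $\rho\in(0,w]$ solve $d(\rho\|w)=\gamma$. Then
\[
\beta_{\min}=w^n\exp\Big((1+o(1))\,\frac{\rho}{w}\,n\alpha\Big).
\]
\end{alphatheorem}

In particular, if $\alpha\to0$ but $\alpha$ is not exponentially small, the guaranteed gain over separate polls is a factor $e^{(1+o(1))n\alpha}$. So a rival can be given any sweep probability of order $o(1/n)$ while our party's chance stays at $(1+o(1))w^n$, and this is impossible for a sweep probability of order $1/n$.

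Our lower bounds use only that the party wins \emph{no} election with probability at least $\alpha$. The matching examples have two parties and a single poll date, so the proof of Theorem \ref{ThB} also proves Theorem \ref{ThA}. We obtain Theorem \ref{ThB} from Theorem \ref{ThD}, a strengthening of the Harris inequality \cite{Harris} for many events.

\subsection{Structure of the paper}

In Section \ref{proofs} we state and prove Theorem \ref{ThD}, construct the extremal examples, and prove Theorems \ref{ThB} and \ref{ThC}. We end that section with Theorem \ref{ThE}, a Harris inequality for product measures conditioned on an increasing event. Section \ref{coattails} interprets the examples, Section \ref{earlier} discusses earlier work, and Section \ref{scope} describes the limits of our results.

\section{Proofs}\label{proofs}

\begin{definition}
Random variables $X_l\in\{0,1\}$, $l\in L$, are \emph{associated} if $\Cov(f(X),g(X))\ge0$ for all increasing functions $f,g$. For $S\subset L$ we write $D_S$ for the event that $X_l=1$ for all $l\in S$.
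\end{definition}

By the Harris inequality, increasing functions of independent real random variables are associated \cite{EPW,Harris}. Association implies
\begin{equation}\label{harris}
P(D_{S\cup S'})\ge P(D_S)P(D_{S'}).
\end{equation}

\begin{alphatheorem}\label{ThD}
For each $\eta\in(0,1)$ there is a sequence $\varepsilon_n\to0$ with the following property. Let $X_1,\ldots,X_n$ be associated indicators, and let $G$ be any event on the same probability space. Suppose that $P(G)=\theta\ge\eta$ and that $r_l=P(X_l=1\mid G)\ge\eta$ for all $l$. Put $V=\sum_l(1-r_l)/r_l$. Then
\[
\log P(D_L)\ \ge\ \sum_l\log r_l-\frac{I(\theta)}{\theta}\sqrt V-\varepsilon_n\sqrt n .
\]
\end{alphatheorem}

We first prove a lemma. In electoral terms, it compares the given schedule with one in which the elections are divided at random among $K$ independent repetitions of that schedule. For a probability measure $\nu\ll P$, let $\Ent(\nu)=\int\log(d\nu/dP)\,d\nu$. We will use the standard consequence of Jensen's inequality that, for bounded $g$,
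\begin{equation}\label{gibbs}
\log Ee^{g}\ge E_\nu g-\Ent(\nu).
\end{equation}

\begin{lemma}\label{copies}
Fix $c>0$. Let $X_l$, $l\in S$, be at most $n$ associated indicators. Suppose that $P(X_l=1)\ge c$ and $m_l:=\nu(X_l=1)\ge c$ for all $l\in S$. Then for every integer $K\ge c\sqrt n$,
\[
\log P(D_S)\ge\sum_{l\in S}\Big(\log m_l-\frac{1-m_l}{2Km_l}\Big)-K\Ent(\nu)-O_c(n^{1/4}).
\]
\end{lemma}

\begin{proof}
Partition $S$ at random, treating its elements independently. With probability $1/n$ an element forms a block by itself. Otherwise it joins one of $K$ labeled blocks, chosen uniformly. By \eqref{harris}, $P(D_S)$ is at least the product of $P(D_B)$ over the blocks $B$.

Let $\bar X$ be the average of $K$ independent copies of $X$. Using the $j$th copy for the $j$th labeled block and averaging over the partition, we get
\[
P(D_S)\ge E\prod_{l\in S}\Big(\frac cn+\Big(1-\frac1n\Big)\bar X_l\Big).
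\]
Now \eqref{gibbs}, applied to $\nu^{\otimes K}$, gives
\[
\log P(D_S)\ge\sum_{l\in S}E_{\nu^{\otimes K}}\log\Big(\frac cn+\Big(1-\frac1n\Big)\bar X_l\Big)-K\Ent(\nu).
\]

Under $\nu^{\otimes K}$ the variable $K\bar X_l$ is binomial. Hence $y=\bar X_l/m_l-1$ has mean $0$, variance $(1-m_l)/(Km_l)$ and third absolute moment $O_c(K^{-3/2})$. For $y\ge-1/2$ we have $\log(1+y)\ge y-y^2/2-|y|^3$. The event $y<-1/2$ has probability at most $e^{-c^2K/2}$, and on it the logarithm in the display is at least $\log(c/n)$. So the $l$th summand is at least
\[
\log m_l-\frac{1-m_l}{2Km_l}-O_c\big(K^{-3/2}+n^{-1}+e^{-c^2K/2}\log n\big).
\]
Summing over $l$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThD}]
For $S\subset L$ put
\[
r_S=\prod_{l\in S}r_l,\qquad V_S=\sum_{l\in S}\frac{1-r_l}{r_l},\qquad \Delta(S)=\log\frac{r_S}{P(D_S)}.
\]
If the theorem fails, then for some $\varepsilon>0$ there is a sequence of examples, with $n\to\infty$, such that
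\begin{equation}\label{counter}
\Delta(L)\ge\frac{I(\theta)}{\theta}\sqrt{V_L}+\varepsilon\sqrt n .
\end{equation}
We extract a limiting random variable $W$, prove two inequalities for it, and show that they contradict \eqref{counter}.

\smallskip\noindent\emph{Step 1: Passing to a limit.}
If $\Delta(S)<0$ for some $S\subset L$, then $\Delta(L\setminus S)\ge\Delta(L)$ by \eqref{harris}. So \eqref{counter} remains true when $S$ is deleted from $L$. We delete such sets until none is left, keeping the value of $n$. From now on $|L|\le n$, $V=V_L$, and
\[
P(D_S)\le r_S\quad\text{for all }S\subset L.
\]
For $h_l\ge0$ it follows that
\[
Ee^{\sum h_lX_l}=\sum_SP(D_S)\prod_{l\in S}(e^{h_l}-1)\le\prod_l\big(1+r_l(e^{h_l}-1)\big).
\]
By Hoeffding's lemma, therefore,
\begin{equation}\label{subg}
E\exp\sum_lh_l(X_l-r_l)\le\exp\Big(\frac18\sum_lh_l^2\Big)\qquad(h_l\ge0).
\end{equation}

Next apply Lemma \ref{copies} with $\nu=P(\cdot\mid G)$, for which $\Ent(\nu)=\log(1/\theta)$, and with $K=\lceil c\sqrt n\,\rceil$. For each fixed $c\in(0,\eta^2]$ we obtain
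\[
\Delta(S)\le\frac{V_S}{2c\sqrt n}+c\sqrt n\log\frac1\eta+O_c(n^{1/4}).
\]
Thus $\Delta(L)=O(\sqrt n)$. Since $c$ may be arbitrarily small, we also see that
\begin{equation}\label{small}
V_S=o(n)\quad\text{implies}\quad\Delta(S)=o(\sqrt n).
\end{equation}
By \eqref{counter} and \eqref{small}, $V/n$ is bounded away from zero for large $n$. Also $V\le n/\eta$. Along a subsequence we may therefore assume that
\begin{equation}\label{kappa}
\theta\to\theta_0,\qquad \Delta(L)/\sqrt V\to\kappa,\qquad \kappa>I(\theta_0)/\theta_0 .
\end{equation}

Put $\xi_l=X_l/r_l-1$, $U_S=V^{-1/2}\sum_{l\in S}\xi_l$ and $U=U_L$. We have $E(U_S\mid G)=0$ for every $S$. Jensen's inequality on $G$, together with \eqref{subg}, gives a constant $C$ such that
\begin{equation}\label{mgf}
\theta\le Ee^{\lambda U}\le e^{C\lambda^2}\qquad(\lambda>0).
\end{equation}
Along a further subsequence, $U$ converges in law to a variable $W$ with values in $[-\infty,\infty)$. By \eqref{mgf}, $E\psi(U)\to E\psi(W)$ for every continuous real function $\psi$ on $[-\infty,\infty)$ of at most exponential growth.

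We also need a law of large numbers. For fixed $M$ and deterministic weights with $|c_l|\le C'$, we claim that
\begin{equation}\label{lln}
1_{\{U\ge-M\}}\,\frac1n\sum_lc_l(X_l-r_l)\to0\quad\text{in probability}.
\end{equation}
Indeed,
\[
\pm\sum_lc_l(X_l-r_l)=\sum_l\Big(\frac{C'}{r_l}\pm c_l\Big)(X_l-r_l)-C'\sqrt V\,U .
\]
The weights on the right are bounded and nonnegative. So by \eqref{subg}, for each $\delta>0$ the sum on the right exceeds $\delta n$ with probability $o(1)$. On $\{U\ge-M\}$ we have $-C'\sqrt V\,U\le C'M\sqrt V=o(n)$. This proves \eqref{lln}.

\smallskip\noindent\emph{Step 2: An upper bound on exponential moments.} We show that
\begin{equation}\label{first}
Ee^{\lambda W}\le e^{\lambda^2/2-\kappa\lambda}\qquad(\lambda>0).
\end{equation}
Fix $\lambda$, and let $\nu$ have density $e^{\lambda U}/Ee^{\lambda U}$. By \eqref{mgf}, both $E_\nu U$ and
\[
\Ent(\nu)=\lambda E_\nu U-\log Ee^{\lambda U}
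\]
are $O(1)$. Let $m_l=\nu(X_l=1)$ and $e_l=m_l-r_l$. Taking $h_l=4(e_l)_+$ in \eqref{subg} and using \eqref{gibbs}, we get
\[
\sum_l(e_l)_+^2\le\tfrac12\Ent(\nu)=O(1).
\]
Hence $\sum_l(e_l)_+=O(\sqrt n)$. Since $\sum_le_l/r_l=\sqrt V\,E_\nu U=O(\sqrt n)$, it follows that $\sum_l|e_l|=O(\sqrt n)$.

Let $B=\{l:e_l<-n^{-1/4}\}$. Then $|B|=O(n^{3/4})$, so $\Delta(B)=o(\sqrt n)$ by \eqref{small}. For large $n$ we have $m_l\ge r_l/2$ outside $B$, and $\sum_{l\notin B}e_l^2=O(n^{1/4})$. As $e_l<0$ on $B$, we obtain
\begin{gather*}
\sum_{l\notin B}\log\frac{m_l}{r_l}\ge\sum_{l\notin B}\frac{e_l}{r_l}-O(n^{1/4})\ge\sqrt V\,E_\nu U-O(n^{1/4}),\\
\sum_{l\notin B}\frac{1-m_l}{m_l}\le V+O(\sqrt n).
\end{gather*}
Lemma \ref{copies}, applied to $L\setminus B$ with $K=\lceil\sqrt V/\lambda\rceil$, now gives
\begin{align*}
-\Delta(L\setminus B)&\ge\sqrt V\Big(E_\nu U-\frac\lambda2-\frac{\Ent(\nu)}\lambda\Big)-o(\sqrt n)\\
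&=\frac{\sqrt V}{\lambda}\Big(\log Ee^{\lambda U}-\frac{\lambda^2}2\Big)-o(\sqrt n).
\end{align*}
By \eqref{harris}, $\Delta(L)\le\Delta(L\setminus B)+\Delta(B)$. Dividing by $\sqrt V$ and passing to the limit proves \eqref{first}.

\smallskip\noindent\emph{Step 3: Conditioning on a random set of wins.} Let $f(x)=(x-x_0)_+$, where $x_0$ is any real number. We show that
\begin{equation}\label{second}
E\big[e^{\lambda W}f(W-\lambda)\big]\ge\theta_0f(0)\,Ee^{\lambda W}\qquad(\lambda>0).
\end{equation}
For each $S\subset L$, association followed by Jensen's inequality on $G$ gives
\[
E\big[1_{D_S}f(U-U_S)\big]\ge P(D_S)\,Ef(U_{L\setminus S})\ge P(D_S)\,\theta f(0).
\]
Put $u=\lambda/\sqrt V$, which is less than $1$ for large $n$. Multiply the last inequality by $u^{|S|}(1-u)^{|L\setminus S|}/r_S$ and sum over $S$. The result is
\begin{equation}\label{pin}
E\big[\Lambda f(U-T)\big]\ge\theta f(0)\,E\Lambda,\qquad \Lambda=\prod_l(1+u\xi_l).
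\end{equation}
Here $T=U_S$ for a random set $S$ which, given $X$, contains each $l$ independently with probability $uX_l/(r_l(1+u\xi_l))$.

The variable $T$ is nonnegative, and its variance given $X$ is $O(u)$. Moreover
\[
E(T\mid X)=\frac{\lambda}{V}\sum_lX_l\frac{1-r_l}{r_l^2}+O(u),\qquad
\log\Lambda=\lambda U-\frac{\lambda^2}{2V}\sum_l\xi_l^2+O(u).
\]
Both $X_l(1-r_l)/r_l^2$ and $\xi_l^2$ have the form $(1-r_l)/r_l+c_l(X_l-r_l)$ with $c_l$ bounded. So by \eqref{lln}, on each event $\{U\ge-M\}$ we have $T-\lambda\to0$ and $\log\Lambda-\lambda U+\lambda^2/2\to0$ in probability.

Finally, $0\le\Lambda\le e^{\lambda U}$ and $0\le f(U-T)\le f(U)$. These bounds make the contribution of $\{U<-M\}$ to \eqref{pin} uniformly small for large $M$. Together with \eqref{mgf}, they also give uniform integrability. We may therefore pass to the limit in \eqref{pin}, and this proves \eqref{second}.

\smallskip\noindent\emph{Step 4: Integrating over $\lambda$.} Fix $\kappa'<\kappa$, and put
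\[
W'=W+\kappa',\qquad J(\lambda)=Ee^{\lambda W'-\lambda^2/2}.
\]
By \eqref{mgf} and \eqref{first} we have $0<J(\lambda)\le e^{-(\kappa-\kappa')\lambda}$. Hence $\int_0^\infty J(\lambda)\,d\lambda$ is positive and finite.

Let $g(x)=(x-z)_+$. Applying \eqref{second} to $f(x)=g(x+\kappa')$ gives
\begin{equation}\label{third}
E\big[e^{\lambda W'-\lambda^2/2}g(W'-\lambda)\big]\ge\theta_0(\kappa'-z)J(\lambda).
\end{equation}
Let $Z$ be standard normal. For every real $x$, the substitution $v=x-\lambda$ shows that
\[
\frac{\int_0^\infty e^{\lambda x-\lambda^2/2}g(x-\lambda)\,d\lambda}{\int_0^\infty e^{\lambda x-\lambda^2/2}\,d\lambda}
=E\big(g(Z)\mid Z\le x\big)\le Eg(Z).
\]
Integrate \eqref{third} over $\lambda>0$, use this bound with $x=W'$, and cancel $\int_0^\infty J$. We find
\[
\theta_0(\kappa'-z)\le E(Z-z)_+=\varphi(z)-z(1-\Phi(z)).
\]
If $\theta_0<1$, choose $z$ with $1-\Phi(z)=\theta_0$. If $\theta_0=1$, let $z\to-\infty$. In both cases $\theta_0\kappa'\le I(\theta_0)$. Since $\kappa'<\kappa$ was arbitrary, this contradicts \eqref{kappa}.
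\end{proof}

We return to elections. Let $X_l$ indicate that our party wins election $l$. By (ii), the $X_l$ can be realized as increasing functions of independent variables. These are the attendance of the party's supporters on each of their dates, the absence of the other voters on each of theirs, and one tie-breaking variable per election. \emph{Hence the $X_l$ are associated, under every schedule.}

Our examples all have the following form.

\begin{definition}
Let $Y_1,\ldots,Y_n$ be independent indicators with means $v_1,\ldots,v_n$. Let $c_l>0$ be weights, and let $\tau\in[-\infty,\infty]$ be a random variable independent of the $Y_l$. Put $G=\{\sum_lc_lY_l\ge\tau\}$. In the corresponding \emph{threshold system}, our party wins election $l$ if $Y_l=1$ and $G$ occurs. Otherwise a single rival wins it.
\end{definition}

A threshold system is an instance of the model with one poll date. Let $Y_l$ be the attendance of the $l$th supporter of our party. Since $\sum c_lY_l$ takes finitely many values, we may assume that $\tau$ does too, say $\tau_1<\cdots<\tau_q$, each with positive probability. Add $q-1$ further supporters, the $j$th of whom has turnout probability $P(\tau=\tau_j\mid\tau\ge\tau_j)$. Set the threshold at $\tau_j$ if the $j$th is the first of these to attend, and at $\tau_q$ if none attends. Conditions (i) and (ii) are then clear.

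In a threshold system the rival sweeps with probability at least $1-P(G)$, and our party sweeps with probability at most $\prod_lv_l$. If our party wins election $l$ with probability greater than $w_l$, we can reduce this to exactly $w_l$ by letting an independent coin sometimes award the election to the rival. Both bounds are preserved. Therefore
\begin{equation}\label{example}
\beta_{\min}\le\prod_lv_l\quad\text{whenever }P(G)=1-\alpha\text{ and }P(Y_l=1,\,G)\ge w_l\text{ for all }l.
\end{equation}

\begin{proof}[Proof of Theorem \ref{ThB}]
Put $\theta=1-\alpha$, $r_l=w_l/\theta$ and $V=\sum_l(1-r_l)/r_l$.

Our party wins at least one election with probability at most $\theta$. After adjoining an independent uniform variable, we can enlarge this event to an event $G$ of probability exactly $\theta$. Then $P(X_l=1\mid G)=r_l$, and Theorem \ref{ThD} gives the lower bound.

For the upper bound it suffices, by passing to subsequences, to treat two cases. If $V=o(n)$, take $v_l=r_l$, and let $\tau$ be $-\infty$ with probability $\theta$ and $+\infty$ otherwise. Then \eqref{example} gives $\beta_{\min}\le\prod_lr_l$, which is enough.

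Now suppose that $V/n$ is bounded away from zero. Fix $0<\kappa<I(\theta)/\theta$, and choose $\sigma>0$ with $\theta\kappa<I(\theta)/\sqrt{1+\sigma^2}$. Take
\[
v_l=r_l-\frac{\kappa(1-r_l)}{\sqrt V},\qquad Q=\sum_l\frac{Y_l-v_l}{r_l\sqrt V},\qquad G=\{Q+\sigma Z\ge t\}.
\]
Here $Z$ is an independent standard normal variable, and $t$ is chosen so that $P(G)=\theta$. This defines a threshold system for large $n$.

Uniformly in $l$ we have $v_l(1-v_l)=(1+o(1))r_l(1-r_l)$. So $Q$ is asymptotically standard normal, and $t\to\sqrt{1+\sigma^2}\,\Phi^{-1}(1-\theta)$. We have $P(G\mid Y_1,\ldots,Y_n)=\Phi((Q-t)/\sigma)$, and changing $Y_l$ changes $Q$ by $1/(r_l\sqrt V)$. Hence, uniformly in $l$,
\begin{align*}
r_l\sqrt V\,\big[P(G\mid Y_l=1)-P(G\mid Y_l=0)\big]
&=E\Big[\frac1\sigma\varphi\Big(\frac{Q-t}{\sigma}\Big)\Big]+o(1)\\
&=\frac{I(\theta)}{\sqrt{1+\sigma^2}}+o(1),
\end{align*}
where conditioning on $Y_l$ means fixing its value in $Q$. It follows that
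\begin{align*}
P(Y_l=1,\,G)&=\theta v_l+v_l(1-v_l)\big[P(G\mid Y_l=1)-P(G\mid Y_l=0)\big]\\
&=w_l+\frac{1-r_l}{\sqrt V}\Big(\frac{I(\theta)}{\sqrt{1+\sigma^2}}-\theta\kappa+o(1)\Big).
\end{align*}
For large $n$ this is at least $w_l$ for every $l$. By \eqref{example},
\[
\log\beta_{\min}\le\sum_l\log v_l\le\sum_l\log r_l-\kappa\sqrt V .
\]
Letting $\kappa$ increase to $I(\theta)/\theta$ completes the proof.
\end{proof}

For Theorem \ref{ThC} we use one further known fact \cite{DDR}. If $N$ is a sum of associated indicators and $N^*$ is the sum of independent indicators with the same means, then
\begin{equation}\label{convex}
E\psi(N)\ge E\psi(N^*)\quad\text{for every convex }\psi.
\end{equation}

\begin{proof}[Proof of Theorem \ref{ThC}]
\emph{Upper bound.} Fix $\rho'>\rho$, with $\rho'<w$ if $\gamma>0$. Take $c_l=1$ and $v_l=v=w+\rho'\alpha$, and let $Y=\sum_lY_l$. If $\gamma=0$ then $P(Y\le\rho'n)\to1$. If $\gamma>0$ then $P(Y\le\rho'n)=e^{-n(d(\rho'\|w)+o(1))}$, and $d(\rho'\|w)<\gamma$. In both cases $P(Y\le\rho'n)\ge\alpha$ for large $n$.

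We can therefore choose a random $\tau\in\{0,\lfloor\rho'n\rfloor+1\}$ such that $P(G)=1-\alpha$. By symmetry,
\[
P(Y_l=1,\,G)=v-\tfrac1nE[Y1_{G^c}]\ge v-\rho'\alpha=w .
\]
By \eqref{example}, $\log(\beta_{\min}/w^n)\le\rho'n\alpha/w$. Now let $\rho'$ decrease to $\rho$.

\smallskip\noindent\emph{Lower bound.} Let $N=\sum_lX_l$, so that $P(N=0)\ge\alpha$. For an integer $0\le t\le n$ and a real $k\ge0$ put
\[
H_t=\frac{E\binom Nt}{\binom ntw^t},\qquad
A_t(k)=\frac{E\big[\binom Nt1_{\{N<k+t\}}\big]}{\binom ntw^t},\qquad
M(k)=E(k-N)_+\ge\alpha k .
\]
Thus $H_t$ is the average of $P(D_S)/w^t$ over sets $S$ of size $t$. By \eqref{harris}, $1=H_0\le H_1\le\cdots\le H_n=P(D_L)/w^n$.

Let $|S|=t<n$ and $R=\sum_{l\notin S}X_l$. The function $\max(R,k)=R+(k-R)_+$ is increasing, and $R\le N$. So association gives
\[
\sum_{l\notin S}P(D_{S\cup\{l\}})+E\big[1_{D_S}(k-R)_+\big]\ge P(D_S)\big((n-t)w+M(k)\big).
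\]
On $D_S$ we have $(k-R)_+\le k1_{\{N<k+t\}}$. Averaging over $S$, we obtain
\begin{equation}\label{rec}
H_{t+1}\ge H_t+\frac{H_tM(k)-kA_t(k)}{(n-t)w}.
\end{equation}

\smallskip\noindent\emph{The case $\gamma=0$.} Fix a small $\varepsilon>0$ and put $j=\lfloor\varepsilon^2wn/2\rfloor$. For $j\le t\le(1-\varepsilon)n$ take $k=(1-\varepsilon)(n-t)w$. If $t\le N<k+t$, then
\[
\frac{\binom Nt/\binom nt}{\binom N{t-j}/\binom n{t-j}}=\prod_{i=1}^j\frac{N-t+i}{n-t+i}
\le\Big(\frac{k+j}{n-t}\Big)^j\le\Big(1-\frac\varepsilon2\Big)^jw^j .
\]
Hence $A_t(k)\le(1-\varepsilon/2)^jH_{t-j}=o(\alpha)H_t$, because $\alpha=e^{-o(n)}$. By \eqref{rec},
\[
H_{t+1}/H_t\ge1+(1-\varepsilon-o(1))\alpha
\]
for at least $(1-2\varepsilon)n$ values of $t$. The remaining ratios are at least $1$. As $\alpha\to0$ and $\varepsilon$ is arbitrary, $\log H_n\ge(1-o(1))n\alpha$, as required.

\smallskip\noindent\emph{The case $\gamma>0$.} Now $n\alpha\to0$, so it suffices to show that $H_n-1\ge(1-o(1))\rho n\alpha/w$. We may assume that $H_n-1\le n\alpha$. By \eqref{harris}, $P(X_i=X_j=1)\le w^2H_n$ for $i\ne j$, and so $\Cov(X_i,X_j)\le n\alpha$.

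Fix $0<\rho_1<\rho_2<\rho$. Put $k_2=\lfloor\rho_2n\rfloor+1$ and $F(x)=P(N\le x)$. The function $x^2/2-(k_2-x)_+$ is convex on the integers, so \eqref{convex} gives
\[
F(\rho_2n)\le E(k_2-N)_+\le E(k_2-N^*)_++\sum_{i<j}\Cov(X_i,X_j).
\]
By the Chernoff bound, $E(k_2-N^*)_+\le ne^{-nd(\rho_2\|w)}=o(\alpha)$. Thus for large $n$ we have $\alpha\le F\le n^3\alpha$ on $[0,\rho_2n]$.

Let $s=\lfloor n^{2/3}\rfloor$. The interval $[\rho_1n,\rho_2n]$ contains on the order of $n^{1/3}$ disjoint intervals of length $2s$, and $F$ can double on only $O(\log n)$ of them. So one of them, say $[k-s,k+s]$, satisfies $F(k+s)\le2F(k-s)$. Since $M(k)\ge sF(k-s)$, for $t<s$ we have
\[
A_t(k)\le(\rho_2/w)^tF(k+s)\le(\rho_2/w)^t\,\frac{2M(k)}{s}.
\]
Summing \eqref{rec} over $t<s$ yields
\[
H_s-1\ge\frac{sM(k)}{nw}-O\Big(\frac{M(k)}s\Big)=(1-o(1))\frac{sM(k)}{nw}.
\]

Finally, split $L$ uniformly at random into $\lfloor n/s\rfloor$ blocks $B$ of size $s$ and some singletons. The numbers $x_B=P(D_B)/w^s-1$ are nonnegative, and \eqref{harris} gives $H_n\ge\prod_B(1+x_B)\ge1+\sum_Bx_B$. Taking expectations,
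\[
H_n-1\ge\lfloor n/s\rfloor(H_s-1)\ge(1-o(1))\frac{M(k)}w\ge(1-o(1))\frac{\rho_1}{w}n\alpha .
\]
Letting $\rho_1$ increase to $\rho$ completes the proof.
\end{proof}

A product measure conditioned on an increasing event need not satisfy the Harris inequality. Theorem \ref{ThD} shows how much of the inequality survives when there are many events.

\begin{alphatheorem}\label{ThE}
Let $A_1,\ldots,A_n$ and $G$ be increasing events in a finite cube with a product measure. Suppose that $P(G)=\theta\ge\eta$ and $r_l=P(A_l\mid G)\ge\eta$ for all $l$. With $V$ and $\varepsilon_n$ as in Theorem \ref{ThD},
\[
P(A_1\cap\cdots\cap A_n\mid G)\ge\exp\Big(-\frac{I(\theta)}\theta\sqrt V-\varepsilon_n\sqrt n\Big)\prod_lP(A_l\mid G).
\]
For no fixed $\theta\in[\eta,1)$ can $I(\theta)/\theta$ be replaced by a smaller constant.
\end{alphatheorem}

\begin{proof}
The indicators of the increasing events $A_l\cap G$ are associated, and their conditional means given $G$ are the $r_l$. Apply Theorem \ref{ThD} to them, and note that $P(\bigcap_lA_l\mid G)\ge P(\bigcap_lA_l\cap G)$.

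For the last statement, take the threshold systems in the proof of Theorem \ref{ThB}, with all $r_l$ equal to a fixed number in $[\eta,1)$. There $G$ and the party's wins are increasing events in a finite cube. Conditioning on $G$ multiplies the sweep probability by the constant $1/\theta$.
\end{proof}

\section{Discussion}

\subsection{Coattails and Thresholds}\label{coattails}

The simplest way to give the rival a sweep with probability $\alpha$ resembles a coattail effect. One decisive voter, who attends with probability $\alpha$, carries every election for the rival. In her absence the elections are independent. To keep our party's odds at $w_l$, it must then win with probability $r_l=w_l/(1-\alpha)$, and so it sweeps with probability $(1-\alpha)\prod_lr_l$. This accounts for the first term in Theorem \ref{ThB}.

A threshold system is worse for our party. It cancels the party's wins on the occasions when there are fewest of them. Clearing the threshold therefore raises the party's expected tally by about $I(\alpha)/(1-\alpha)$ standard deviations, so the same odds $w_l$ result from lower turnout probabilities $v_l$. A sweep still needs all $n$ supporters to attend. This accounts for the second term, and Theorem \ref{ThD} shows that no other mechanism does more at this order.

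\subsection{Correlation Inequalities}\label{earlier}

The bound $\beta_{\min}\ge\prod_lw_l$, which does not involve $\alpha$, follows from \cite{Harris} or from \cite{DS}. We know of no earlier treatment of the dependence on $\alpha$. The closest result is Gladkov's inequality \cite{Gladkov}. For increasing events whose pairwise intersections all coincide, it bounds from below the product of the probabilities that all of them occur and that none does. Our events may overlap arbitrarily. Talagrand \cite{Talagrand} strengthens the Harris inequality for two events in terms of influences. Janson and Warnke \cite{JW} extend its lower bound to tail probabilities of sums of indicators.

Correlation inequalities under conditioning are known for particular connection events in percolation \cite{BHK}. Fei and Ferreira Pinto \cite{FF} bound the negative correlation of two increasing functions on a monotone subset of the cube. Theorem \ref{ThE} concerns instead the intersection of many events, whose probability may be exponentially small.

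The idea that the probability of a unanimous outcome controls a whole distribution appears in the work of Liggett and Steif \cite{LS} on domination of product measures. In our notation, their hypothesis is that association persists after conditioning on the events $D_S$. Election outcomes need not have this property: take $X_1=\max(Y_1,Y_2)$, $X_2=Y_1$, $X_3=Y_2$, and condition on $X_1=1$. Theorem \ref{ThD} needs only association itself.

Several devices in its proof are borrowed. The derivation of \eqref{subg} is that of Panconesi and Srinivasan \cite{PS}. The bound on $\sum(e_l)_+^2$ follows the entropic proof of Chang's inequality \cite{IMR}. Averaging $1_{D_S}$ over a random set $S$ is used in \cite{IK} to prove concentration bounds. The integration over $\lambda$ is a form of Robbins' method of mixtures \cite{Robbins}.

\subsection{Turnout and Electoral Systems}\label{scope}

Our lower bounds hold for every schedule and for all rules satisfying (i) and (ii). They also allow dependent turnout, provided the party's wins remain associated. They do not extend to the initial random choice of voter types discussed in \cite{DS}. Such a choice can produce any joint law of the outcomes, including laws under which a party never sweeps.

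The sharpness of the bounds refers to the whole class of rules satisfying (i) and (ii). For a particular system, such as plurality voting in large electorates, the floor may be higher.

Finally, we have not obtained a rate for the error $o(\sqrt n)$. Nor have we treated the range $\alpha=(1-w)^ne^{o(n)}$, which lies next to the Harris bound $(1-w)^n$ for the probability that our party wins nothing. It would be interesting to know whether, for fixed $\alpha$ and equal win probabilities, threshold systems are optimal up to a constant factor.

\end{document}
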